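# Federated Bandits with Local Knapsacks: Collaboration Gains Only a Fourth Root

Claude

*Autonomous unpublished manuscript*

***Abstract*—When M bandit clients draw on one pooled budget, their total regret over T slots grows like √(MT). We show that this linear speed-up is impossible when each client must respect its own budget. The impossibility holds even with identical clients and unlimited communication, and even against the best dynamic policy that obeys the same local budgets. For K arms, any fixed number d ≥ 4 of resources and K log⁹T ≤ M ≤ √T, the minimax regret is $K^{1/4}M^{3/4}\sqrt T$ up to logarithmic factors. Our algorithm, FedPlanBwK, attains this rate with O(log T) communication rounds. For a single resource we prove a lower bound of order $K^{2/5}M^{3/5}\sqrt T$ and an upper bound of order $K^{1/3}M^{2/3}\sqrt T$. Thus one local budget already destroys the linear speed-up, and the exponent of M depends on the number of resources. The single-resource algorithm rests on a new curvature inequality for scalar Bellman equations.**

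***Index Terms*—federated bandits, bandits with knapsacks, minimax regret, stochastic control**

## I. Introduction

Many resources in mobile applications belong to a single device. Phones can share what they learn, but they cannot lend one another battery charge or data allowance. A central budget becomes local in the same way once it is divided into binding shares.

Xu, Zheng, Zheng and Wu [1] introduced federated bandits with knapsacks. They give each of M clients an equal share of the budget, observe that this preserves the value of the linear programming (LP) relaxation, and prove regret of order √(MT). Their regret analysis enforces only the total budget. We ask how much collaboration is worth when every share is enforced. Three challenges arise.

The first challenge is the benchmark. Suppose the only useful arm has reward 1 and Bernoulli(1/2) cost, and each budget is T/2. Every client then falls short of the LP by Θ(√T), although there is nothing to learn. No comparison with the LP can therefore give regret o(M√T). We must compete with the optimal dynamic policy, which depends on the fluctuations of the costs as well as their means.

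The second challenge is irreversibility. A pooled budget averages the cost noise of all clients. With local budgets, each client keeps the noise it incurred while the group was learning. This noise can be harmless under one near-optimal plan and expensive under another.

The third challenge is cheap exploration. With one resource, most clients can wait for information on a low-variance mixture of arms. Others must meanwhile sample arms that the optimal policy uses only late or rarely, and we must bound what this costs them.

Our contributions are as follows.

- We determine the minimax regret, $\tilde\Theta(K^{1/4}M^{3/4}\sqrt T)$, for every fixed d ≥ 4 (Theorems 1 and 3). Regret per client decays like $M^{-1/4}$ instead of $M^{-1/2}$. The upper bound holds for every fixed d and needs no non-degeneracy assumption.
- We rule out the linear speed-up for one resource, the case studied in [1] (Theorem 4).
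- We prove that one resource is polynomially easier than four (Theorem 2). The main step shows that the curvature of the value function, multiplied by the expected future variance of consumption, is $\tilde O(\sqrt T)$.

The table gives our bounds on total regret, without logarithms. We do not determine the exponent for d ≤ 3.

| Local resources | Lower bound | Upper bound |
|---|---|---|
| d = 1 | $K^{2/5}M^{3/5}\sqrt T$ | $K^{1/3}M^{2/3}\sqrt T$ |
| d = 2, 3 | $K^{2/5}M^{3/5}\sqrt T$ | $K^{1/4}M^{3/4}\sqrt T$ |
| d ≥ 4 | $K^{1/4}M^{3/4}\sqrt T$ | $K^{1/4}M^{3/4}\sqrt T$ |

## II. Related Work

**Distributed and Federated Bandits** Without budgets, clients can match centralized regret with little communication [4], [5], and [1] extends this to a pooled budget. Federated combinatorial bandits with quality constraints appear in [6]. Concurrent reinforcement learning [7] also studies agents that share data while keeping separate states. We know of no earlier worst-case bound for local knapsacks below order M√T, and no lower bound above √(KMT).

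**Bandits with Knapsacks** For one learner with budgets proportional to T, the minimax regret is $\tilde\Theta(\sqrt{KT})$ [2], [3]. Limited adaptivity is treated in [8]. Logarithmic regret is known under structural assumptions [9], [10]. All of these analyses pass through the LP. Approximating the optimal adaptive policy for known distributions is the subject of the stochastic knapsack literature [11].

**Techniques** Our first stage uses elimination over mixtures, as in [2], [8], with a Kiefer–Wolfowitz design [12]. We compare discrete and continuous control by Krylov's mollification method [13]. Two-point maximum principles and reflection couplings are established tools [14], [15], and Conforti [16] uses reflection to bound Hessians of value functions. Scalar diffusion control with finitely many actions is also studied in [17]. The new feature of our estimate is its weight, the expected future variance, which makes it independent of the ellipticity ratio.

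## III. Preliminaries

There are M clients, K arms, d resources and T slots. In each slot, every active client pulls an arm a. It observes an independent reward and cost vector in $[0,1]^{1+d}$, whose unknown law depends only on a. The means are $r_a$ and $c_a$. When d = 1, $v_a$ denotes the variance of the cost. A known idle arm has zero reward and cost. With standard basis vectors as features, this is a linear model of dimension K.

**Budgets** Each client holds ρT units of each resource, where ρ ∈ (0,1]. It stops at the first pull that exceeds one of its budgets, and that pull earns nothing.

**Communication** In one round, clients report to a server and receive a reply. Our lower bounds allow all observations to be shared after every slot.

**Regret** Let OPT be the largest expected reward of a single client that knows the laws. Then

$$\mathrm{Regret}(T)=M\cdot\mathrm{OPT}-\mathbb E[\text{total reward}].$$

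**Conventions** Put $L=\log T$ and $\omega=(KT)^{1/3}$. Throughout, d and ρ are fixed, T is sufficiently large, and

$$K\ge7,\qquad KL^9\le M\le\sqrt T .$$

Hence $K\le\omega\le\sqrt T(K/M)^{1/3}$. Constants c and C depend only on d and ρ, and $\tilde O$ also hides powers of L. "With high probability" means with probability $1-O(T^{-2})$.

## IV. OPT for Local Knapsacks

### A. OPT-LP

A *mixture* p is a distribution on the arms. We extend r, c and v linearly to mixtures. Define

$$\Lambda=2/\rho,\qquad g(x)=-\Lambda\max_j(-x_j)^+,\qquad F(p)=r(p)+g(\rho\mathbf 1-c(p)).$$

Let $F^*=\max F$ and $\mathrm{gap}(p)=F^*-F(p)$. The gap is a convex function.

Write $\mathrm{ex}(p)=\max_j(c_j(p)-\rho)^+$. Diluting p with the idle arm until it is feasible gives $r(p)\le F^*(1+\mathrm{ex}(p)/\rho)$. Since $F^*\le1$,

$$\mathrm{ex}(p)\le\rho\,\mathrm{gap}(p).\tag{1}$$

In particular, $F^*$ is the usual LP value.

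### B. OPT-SOFT

In the *soft problem* a client never stops. Its surplus starts at $X_0=x$ and changes in each slot by $\rho\mathbf 1$ minus the cost. Its *payoff* over n slots is

$$\textstyle\sum_{s\le n}r_{a_s}+g(X_n).$$

Let $W_n(x)$ be the optimal expected payoff. It is Λ-Lipschitz in x. A superscript γ, as in $W^\gamma$ or $\mathrm{gap}^\gamma$, means that the rewards r are replaced by r + γ.

We use two simple facts repeatedly. Inserting or deleting a slot changes a payoff by O(1). Also, $g(x+y)\ge g(x)+g(y)$. Thus the payoff of consecutive stretches of play is at least the sum of their payoffs, each counted from zero surplus.

**Lemma 1.** *Let $\bar p$ be the expected arm frequencies of a policy attaining $W_n(0)$. Then:*

*(a) $\mathrm{OPT}\le W_T(0)+\Lambda$.*

*(b) $nF^*-C\sqrt n\le W_n(0)\le nF(\bar p)$, and likewise with any superscript γ.*

*(c) $W_n(0)\le W_{n-t}(0)+tF^*+C\sqrt t$ for t ≤ n.*

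*Proof.* For (a), idle after stopping. The final deficit is then at most 1. For (b), sample an optimal mixture to get the lower bound, and apply Jensen's inequality to get the upper bound.

For (c), run the optimal n-slot policy, but independently with probability t/n simulate each pull instead of making it. The real surplus minus (1 − t/n) times the policy's own surplus is a martingale with second moment O(t). The number of real pulls has mean n − t and variance at most t. Truncate or pad to n − t pulls. Homogeneity of g gives $W_{n-t}(0)\ge(1-t/n)W_n(0)-C\sqrt t$. Now use (b). ∎

## V. Design of FedPlanBwK

The algorithm first locates the near-optimal mixtures. It then learns them more finely and commits to a pessimistic dynamic program up to slot $N=T-\lceil T^{2/3}\rceil$. The remaining slots form a reserve.

**Playing a vector** To *play* $z\in\mathbb R_+^K$, pull each arm $\lceil z_a\rceil$ times, then idle until $\lceil\|z\|_1\rceil+K$ slots have passed. Each such rounding changes the payoff by O(K).

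**Estimates** Hats denote quantities computed from the empirical laws of the reported outcomes. If arm a has $n_a$ reports, its radius is $e_a=C_1\sqrt{L/(n_a+1)}$, where $C_1$ is a large constant.

**Designs** Given a set $\mathcal P$ of mixtures and n > 0, let $\mathrm{design}(\mathcal P,n)$ be a point $q\in\mathrm{conv}\,\mathcal P$ such that

$$\sum_a \frac{p_a}{nq_a+1}\le\frac{2K}{n}\quad\text{for all }p\in\mathcal P.$$

Such a point exists. The maximizer of $\sum_a\log(nq_a+1)$ on the closed convex hull achieves K/n by first-order optimality, and we may approximate it. Once each arm has at least $nq_a$ reports, Cauchy–Schwarz gives

$$\langle e,p\rangle\le C\sqrt{LK/n}\quad\text{for all }p\in\mathcal P.\tag{2}$$

**Committing** Let $\ell=\lceil(T/K^2)^{1/3}\rceil$. Let $\Sigma_a$ be the total cost of ℓ pulls of arm a, and let G be an independent standard Gaussian vector. Define $\hat B_0=g$ and

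$$\hat B_{i+1}(x)=\max_a\big\{\ell(\hat r_a-e_a)+\hat{\mathbb E}\,\hat B_i(x+\ell\rho\mathbf 1-\Sigma_a+G)\big\}.\tag{3}$$

A client that *commits* from x for n slots follows the maximizers in (3) for $\lfloor n/\ell\rfloor$ blocks and then idles. It updates x with its observed costs and privately drawn Gaussians.

**Prefix values** Let $N_1$ be the number of slots between the end of Stage 1 below and slot N. Put $\Phi(\gamma)=W^\gamma_{N_1}(0)$. Let $\Phi(\gamma;z)$ be the same optimum over policies that begin by playing z. Both are convex and nondecreasing in γ.

---

**Algorithm 1: FedPlanBwK**

**Stage 1 (elimination).** Set $\delta=L/\sqrt T$ and $\delta_i=2^{I-i}\delta$, where I is the least integer with $\delta_0\ge1+\Lambda$. Let $\mathcal P_0$ contain all mixtures. For i = 1, …, I:

1. With $n=KL^8/\delta_i^2$, every client plays $(n/M)\,\mathrm{design}(\mathcal P_{i-1},n)$ and reports.
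2. Set $\mathcal P_i=\{p\in\mathcal P_{i-1}:\hat F(p)\ge\max_{\mathcal P_{i-1}}\hat F-2\delta_i\}$.

Put $\mathcal P=\mathcal P_I$ and choose $f\in\mathcal P$. If d = 1, choose f to minimize $\hat v$.

**Stage 2 for d ≥ 2.** Set $t=T\sqrt{K/M}$. Every client plays $t\cdot\mathrm{design}(\mathcal P,Mt)$, reports, and commits from x = 0 until slot N.

**Stage 2 for d = 1.** Set

$$t=T(K/M)^{1/3},\quad\Delta=L^4t/\sqrt T,\quad J=\lceil\log_2L\rceil,\quad\eta_0=L\sqrt T,\quad\eta_k=\sqrt{\eta_{k-1}\Delta}.$$

For k = 1, …, J:

1. Put $z_k(p)=(k-1)tf+tp$ and $M_k=M\Delta/(L\eta_{k-1})$. Let $\mathcal Q_k=\{p\in\mathcal P:\hat\Phi(0;z_k(p))\ge\hat\Phi(0)-7\eta_{k-1}\}$, or {f} if this set is empty.
2. By Carathéodory's theorem, write $\mathrm{design}(\mathcal Q_k,M_kt)=\sum_{i\le K}\lambda_ip^i$ with $p^i\in\mathcal Q_k$.
3. Assign $\lceil\lambda_iM_k\rceil$ uncommitted clients to each $p^i$. They play $tp^i$, report, and commit using the estimates from *before* phase k.
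4. The other uncommitted clients play tf and do not report.

After phase J, all remaining clients commit. Each client commits until slot N, from the surplus it has accumulated since Stage 1.

**Stage 3 (reserve).** After slot N, each client draws its arms independently from f.

---

Since $M\ge KL^9$, we have $\Delta\le\eta_0$. Thus at most $J(M/L+K)\le M$ clients are assigned. All reporting ends within $O(T/L^2)$ slots, before any budget can be exceeded.

## VI. Theoretical Analysis

**Theorem 1.** *For every fixed d, FedPlanBwK has regret $\tilde O(K^{1/4}M^{3/4}\sqrt T)$.*

**Theorem 2.** *For d = 1, FedPlanBwK has regret $\tilde O(K^{1/3}M^{2/3}\sqrt T)$.*

### A. Regret Analysis for Several Resources

Let $P_a$ be the cost law of arm a, $\mathcal N$ the standard Gaussian law, and $\mathsf W_1$ the Wasserstein distance. Call the estimates *accurate* if, for every a,

$$|\hat r_a-r_a|+\Lambda\,\mathsf W_1(\hat P_a*\mathcal N,P_a*\mathcal N)+|\hat v_a-v_a|\le e_a.$$

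The last term is present only for d = 1. Accuracy implies $|\hat F(p)-F(p)|\le\langle e,p\rangle$.

Whether a pull is reported is decided before it is made, so the reports of each arm are i.i.d. Lemma 7 in the Appendix, McDiarmid's inequality and a union bound over sample sizes show that all estimates are accurate with high probability. The exceptional event contributes O(1) to the regret.

**Lemma 2.** *With accurate estimates, $\mathcal P$ is convex and $\{\mathrm{gap}\le\delta\}\subseteq\mathcal P\subseteq\{\mathrm{gap}\le3\delta\}$. From the end of Stage 1 onward, every mixture p satisfies*

$$\langle e,p\rangle\le(\delta+\mathrm{gap}(p))/L^3.\tag{4}$$

*Stage 1 lasts $t_1=O(L^6KT/M)$ slots. Its expected payoff is at least $t_1F^*-\tilde O(\sqrt{KT/M})$.*

*Proof.* By (2), after phase i we have $|\hat F(p)-F(p)|\le\langle e,p\rangle\le\delta_i/L^3$ on $\mathcal P_{i-1}$. Induction gives $\{\mathrm{gap}\le\delta_i\}\subseteq\mathcal P_i\subseteq\{\mathrm{gap}\le3\delta_i\}$. Convexity follows from concavity of $\hat F$.

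This proves (4) when $\mathrm{gap}(p)\le\delta$. Otherwise mix p, with weight $\delta/\mathrm{gap}(p)$, into an optimal mixture. The result has gap at most δ, and (4) follows because e ≥ 0.

The design of phase i has gap at most $6\delta_i$. These gaps cost $\tilde O(K\sqrt T/M)$ in total. Noise costs $O(\sqrt{t_1})$ and rounding costs O(LK). ∎

**Lemma 3.** *Suppose the estimates are accurate and e ≤ 1. Then:*

*(a) $\Phi(-e;z)-C\omega\le\hat\Phi(0;z)\le\Phi(e;z)+C\omega$, and likewise without a prefix.*

*(b) Committing from x for n slots has expected payoff at least $W_n^{-2e}(x)-C\omega$. With high probability, its payoff is at least $W_n^{-2e}(x)-\tilde O(\sqrt T)$.*

*Proof.* For any cost laws and bounded rewards, the block recursion has value within Cω of the soft value. Indeed, the Gaussians change the expected payoff by $O(\sqrt{T/\ell})$. A block policy is an ordinary policy. Conversely, any policy for $n-(K+1)\ell$ slots can be served from K buffers that are refilled ℓ pulls at a time. This changes O(Kℓ) slots, and $K\ell+\sqrt{T/\ell}=O(\omega)$.

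Next, let u be Λ-Lipschitz. Replacing the ℓ summands of $\Sigma_a$ one at a time gives

$$\big|\ell\hat r_a+\hat{\mathbb E}u(G-\Sigma_a)-\ell r_a-\mathbb Eu(G-\Sigma_a)\big|\le\ell e_a.\tag{5}$$

The prefix is handled in the same way after adding one Gaussian. Backward induction proves (a). It also proves $\hat B_{\lfloor n/\ell\rfloor}\ge W_n^{-2e}-C\omega$.

By (3) and (5), the accumulated mean reward plus the current value of $\hat B$ is a submartingale under the true laws. Its centered increments are sub-Gaussian with variance proxy O(ℓ). This proves (b). ∎

**Lemma 4.** *Let Y be a client's payoff in slots 1, …, N when budgets are not enforced. Its regret with enforced budgets is at most $W_N(0)-\mathbb EY+\tilde O(T^{1/3})$.*

*Proof.* We first show that $Y\ge NF^*-\tilde O(\sqrt T)$ with high probability. Before commitment, the gaps sum to $\tilde O(\sqrt T)$ by Lemma 2, and the noise is $\tilde O(\sqrt T)$ by Azuma's inequality. After commitment, use Lemma 3(b) and

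$$W_n^{-2e}(x)\ge g(x)+nF^*-\tilde O(\sqrt T).$$

This inequality follows from (4) by sampling an optimal mixture.

Let p be the client's realized arm frequencies. With high probability $Y\le NF(p)+\tilde O(\sqrt T)$, so $N\,\mathrm{gap}(p)=\tilde O(\sqrt T)$. By (1), the deficit $D=\max_j(-X_{N,j})^+$ is $\tilde O(\sqrt T)$. This is smaller than $\rho(T-N)$, so the client reaches the reserve without stopping.

We have $r(f)\ge F^*-3\delta$ and $c_j(f)\le\rho+3\delta$. With high probability the client therefore survives at least $T-N-D/\rho-\tilde O(T^{1/3})$ reserve slots. Since $g(X_N)=-2D/\rho$, its expected total reward is at least

$$\mathbb EY+(T-N)F^*-\tilde O(T^{1/3}).$$

Lemma 1(a) and (c) complete the proof. ∎

*Proof of Theorem 1.* The case d = 1 follows from Theorem 2, so let d ≥ 2. The exploration in Stage 2 has expected payoff at least $tF^*-3\delta t-C\sqrt t-CK$.

Let n ≥ T/2 be the length of the commitment, and take $\bar p$ as in Lemma 1. Then $\mathrm{gap}(\bar p)\le C/\sqrt n\le\delta$, so $\bar p\in\mathcal P$. By (2),

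$$W_n^{-2e}(0)\ge W_n(0)-2n\langle e,\bar p\rangle\ge W_n(0)-CT\sqrt{LK/(Mt)}.$$

Add the payoffs of the three stretches, and apply Lemma 1(c) with $N-n=\tilde O(t)$. This gives

$$W_N(0)-\mathbb EY=\tilde O\big(\sqrt t+T\sqrt{K/(Mt)}+\omega\big)=\tilde O\big(\sqrt T(K/M)^{1/4}\big).$$

Apply Lemma 4 and sum over the clients. ∎

### B. Regret Analysis for One Resource

The preceding proof charges √s for a prefix of length s. With one resource, suitable prefixes cost only about s/√T.

**Lemma 5.** *Let d = 1 and $\|\gamma\|_\infty\le1$. There is a mixture $p_\gamma$ with the following properties.*

*(a) $\mathrm{gap}^\gamma(p_\gamma)\le C/\sqrt T$.*

*(b) $\Phi(\gamma)-\Phi(0)\le N_1\langle\gamma,p_\gamma\rangle+C\omega$.*

*(c) If $s\le N_1/2$ and $v(p)\le v(p_\gamma)+T^{-1/2}$, then*

$$\Phi(\gamma;sp)\ge\Phi(\gamma)-s\,\mathrm{gap}^\gamma(p)-CLs/\sqrt T-C\omega.$$

We prove this lemma in the next subsection.

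*Proof of Theorem 2.* Let $e^k$ be the radii after phase k, with $e^0$ the radii after Stage 1. Put $\alpha_k=2^{-k}L^2$, so that $\alpha_k\ge4$ for k ≤ J.

*Step 1: cheap prefixes.* Suppose $0\le\gamma\le\alpha_0e^0$. By (4), $\langle\gamma,p\rangle\le(\delta+\mathrm{gap}(p))/L$ for every p. Hence $\|\gamma\|_\infty\le1$ and $\max F^\gamma\le F^*+\delta/L$. It follows that $\mathrm{gap}^\gamma\le4\delta$ on $\mathcal P$. Lemma 5(a) also gives $\mathrm{gap}(p_\gamma)\le\delta$, so $p_\gamma\in\mathcal P$.

By the choice of f and (4), $v(f)\le v(p_\gamma)+T^{-1/2}$. Lemma 5(c) therefore yields

$$\Phi(\gamma;z)\ge\Phi(\gamma)-\Delta\quad\text{for }z=z_k(p_\gamma),\ k\le J,\text{ and for }z=Jtf.\tag{6}$$

*Step 2: an invariant.* We will prove that

$$\Phi(\alpha_ke^k)-\Phi(0)\le\eta_k.\tag{7}$$

For k = 0, this follows from Step 1 and Lemma 1(b).

Suppose (7) holds at some index, and write e, α, η for the values at that index. Consider a policy with expected pull counts u and expected payoff $\Phi(0)-\lambda$. Then (7) gives $\alpha\langle e,u\rangle\le\eta+\lambda$. Put $\lambda(z)=\Phi(0)-\Phi(0;z)$. Since α ≥ 4, every γ with |γ| ≤ 2e satisfies

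$$-\tfrac32\lambda(z)-\tfrac12\eta\le\Phi(\gamma;z)-\Phi(0)\le-\tfrac12\lambda(z)+\tfrac12\eta.\tag{8}$$

By Lemma 3(a) and $C\omega\le\eta/2$,

$$\tfrac12\lambda(z)-2\eta\le\hat\Phi(0)-\hat\Phi(0;z)\le\tfrac32\lambda(z)+2\eta.\tag{9}$$

*Step 3: induction.* Assume (7) at index k − 1, and use the notation of Step 2 for that index. Take $0\le\gamma\le\alpha e/2$ and $z=z_k(p_\gamma)$. Convexity, (6) and (7) give

$$\Phi(0;z)\ge2\Phi(\gamma;z)-\Phi(2\gamma;z)\ge\Phi(0)-2\Delta-\eta\ge\Phi(0)-3\eta.$$

By (9), $p_\gamma\in\mathcal Q_k$. Radii never increase, so this applies to $\gamma=\alpha_ke^k$. Lemma 5(b) and (2) now give

$$\Phi(\gamma)-\Phi(0)\le CL^2T\sqrt{\frac{LK}{M_kt}}+C\omega=\frac CL\sqrt{\eta\Delta}+C\omega\le\eta_k.$$

This proves (7).

*Step 4: summation.* A client never commits on estimates affected by its own Stage 2 outcomes. Conditionally on the data it uses, those outcomes are therefore fresh. By Lemma 3(b), a client with prefix z has expected payoff at least $\Phi(-2e;z)-O(\omega+LK)$ after Stage 1.

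A client assigned in phase k has $\lambda(z)\le18\eta_{k-1}$ by (9). By (8), it loses $O(\eta_{k-1})$ relative to Φ(0). A client that is never assigned loses $O(\eta_J)$ by (6) and (8), and $\eta_J\le\Delta T^{1/L}=O(\Delta)$. The total is at most

$$C\sum_{k\le J}(M_k+K)\eta_{k-1}+CM\Delta=\tilde O(M\Delta).$$

Lemmas 1(c), 2 and 4 account for Stage 1 and the reserve. ∎

### C. The Curvature Inequality

Fix γ and write r for r + γ. Put $\mu_a=c_a-\rho$, $w_a=v_a+T^{-1/2}$ and $\tilde g(x)=-\Lambda\log(1+\exp(-x))$. Note that $g-\Lambda\le\tilde g\le g$. Let V be the smooth solution (Lemma 8) of

$$V_\tau=H(V_x,V_{xx}),\qquad V(0,\cdot)=\tilde g,$$

$$H(p,m)=\frac1T\log\sum_a\exp\big(T(r_a-\mu_ap+w_am/2)\big).$$

Here τ is the remaining time. Let $\pi_a(\tau,x)$ be the normalized exponential weights in H, and let a bar denote an average under π. Define

$$\mathcal L=\partial_\tau+\bar\mu\,\partial_x-\tfrac12\bar w\,\partial_{xx}.$$

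Expectations below refer to the associated diffusion $dX=-\bar\mu\,ds+\sqrt{\bar w}\,dB$. Its expected remaining variance is $U(\tau,x)=\mathbb E\int_0^\tau\bar w\,ds$. Thus $\mathcal LU=\bar w$, and U ≤ 2T for τ ≤ T.

Differentiating the equation gives $\mathcal LV_x=\mathcal LV_\tau=0$. Hence $0\le V_x\le\Lambda$ and $|V_\tau|\le C$. The function $m=V_{xx}$ satisfies

$$\mathcal Lm=H_{pp}m^2+2H_{pm}mm_x+H_{mm}m_x^2.$$

We may read this as a linear homogeneous equation with bounded coefficients. The maximum principle then gives $\kappa:=-V_{xx}\ge0$.

By the Gibbs variational principle, every (p, m) satisfies

$$H(p,m)+\bar\mu p-\tfrac12\bar wm\ \ge\ \bar r+\mathrm{Ent}(\pi)/T\ =\ \mathcal LV.\tag{10}$$

Finally, define

$$\Psi(\tau,x,y)=V(\tau,x)+yV_x(\tau,x)-V(\tau,x+y),$$

$$A=2\Psi/y^2=2\int_0^1(1-\theta)\,\kappa(\tau,x+\theta y)\,d\theta.$$

The integral formula defines A smoothly at y = 0.

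**Lemma 6.** *For all τ ≤ T and all x and y, $U(\tau,x)\,A(\tau,x,y)\le C\sqrt{TL}$.*

*Proof.* Clearly $0\le A\le2\Lambda/|y|$. For fixed y, (10) gives $\mathcal LA\le0$, so $A(\tau,x,y)\le\mathbb EA(0,X_\tau,y)$. Thus A ≤ Λ/4. Moreover, $\sup_yA\to0$ as |x| → ∞, uniformly in τ ≤ T, because this holds at τ = 0 and the diffusion has bounded coefficients.

Put $\beta=1-1/L$ and $\epsilon=1/(4\Lambda^2)$. By the preceding bounds, the function

$$Z=\log U+\beta\log A+\epsilon V_x^2$$

attains its maximum at a point with 0 < τ ≤ T. We claim that at this point

$$UA^2\le2L/\epsilon.\tag{11}$$

Suppose first that y ≠ 0. Put $u=\kappa/A$. Since y = 0 competes in the maximization, 0 ≤ u ≤ 1. Introduce the reflection operator

$$\mathcal M=\partial_\tau+\bar\mu\,\partial_x-\tfrac12\bar wD^2,\qquad D=\partial_x-2\partial_y.$$

At the maximum, $\mathcal MZ\ge0$. By (10), $\mathcal M[V(\tau,x+y)]\ge\mathcal LV$. Also $\mathcal M[yV_x]=-2\bar w\kappa$. Therefore $\mathcal M\Psi\le-2\bar w\kappa$.

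The condition $Z_y=0$ says that $\Psi_y/\Psi=2/y$. Since $\Psi_x=\Psi_y-y\kappa$,

$$\Psi_x/\Psi=2(1-u)/y,\qquad D\Psi/\Psi=-2(1+u)/y.$$

We have $\mathcal M\log\Psi=\mathcal M\Psi/\Psi+\frac12\bar w(D\Psi/\Psi)^2$ and $\mathcal M\log y^2=4\bar w/y^2$. Hence

$$\mathcal M\log A\le\frac{\bar w}{y^2}\big(-4u+2(1+u)^2-4\big)=-\frac{2\bar w(1-u^2)}{y^2}.$$

Put $\zeta=\epsilon V_xAy$, so that |ζ| ≤ 1/2. The condition $Z_x=0$ gives $U_x/U=-2(\beta(1-u)-u\zeta)/y$. Since $\mathcal MV_x^2=-\bar w\kappa^2$, dividing $\mathcal MZ\ge0$ by $\bar w$ yields

$$\begin{aligned}0&\le\frac1U+\frac{2(\beta(1-u)-u\zeta)^2-2\beta(1-u^2)}{y^2}-\epsilon\kappa^2\\&=\frac1U-\frac{2\beta(1-u)\,[\,1-\beta+u(1+\beta+2\zeta)\,]}{y^2}+2\epsilon^2V_x^2\kappa^2-\epsilon\kappa^2.\end{aligned}$$

The square bracket is at least 1/L. Moreover, $y^{-2}\ge\epsilon A^2$ and $2\epsilon V_x^2\le1/2$. Thus

$$0\le\frac1U-\epsilon A^2\Big(\frac{1-u}L+\frac{u^2}2\Big)\le\frac1U-\frac{\epsilon A^2}{2L},$$

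which is (11).

Suppose instead that y = 0. Then A = κ and $A_x=3A_y=0$, so $\mathcal L\log A\le0$ and $U_x/U=2\epsilon V_x\kappa$. Now $\mathcal LZ\ge0$ gives $0\le1/U-\epsilon A^2/2$, and (11) holds again.

By (11) and U ≤ 2T, we have $UA\le C\sqrt{TL}$ at the maximum. Since $(2T)^{1/L}=O(1)$, it follows that $\exp Z\le C\sqrt{TL}$ everywhere. Finally, $UA\le A^{1/L}\exp Z$, and A is bounded. ∎

*Proof of Lemma 5.*

*Step 1: discretization.* We show that

$$|V(n,x)-W_n(x)|\le CT^{1/3}\quad\text{for }n\le T.\tag{12}$$

Interpolate W linearly in time. Both functions are C-Lipschitz in (τ, x). Mollify either one at scale $h=T^{1/3}$, using later times only. The result u differs from the original by O(h). Its second derivatives are O(1/h), and its third derivatives are $O(1/h^2)$.

Let $\xi_a$ be the centered cost of arm a. Taylor expansion at (τ, x) gives

$$u(\tau+\tfrac12,x+\tfrac{\mu_a}2)-\mathbb Eu(\tau-\tfrac12,x-\tfrac{\mu_a}2-\xi_a)=u_\tau+\mu_au_x-\tfrac12w_au_{xx}+O(T^{-2/3}).$$

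If u comes from V, the differential expression on the right is at least $r_a$. Induction on the Bellman recursion then gives $W\le u+CT^{1/3}$. If u comes from W, the left side is at least $r_a$. Averaging under π gives $\mathcal Lu\ge\mathcal LV-CT^{-2/3}$ for τ ≥ 1/2, so $V\le u+CT^{1/3}$. This proves (12).

*Step 2: parts (a) and (b).* Start the diffusion at $(N_1,0)$ and define $p_\gamma=N_1^{-1}\mathbb E\int_0^{N_1}\pi\,ds$. By (10) and Jensen's inequality, $V(N_1,0)\le N_1F^\gamma(p_\gamma)+\log K$. Together with (12) and Lemma 1(b), this proves (a).

Let V′ solve the equation without the bonus γ. The Gibbs inequality gives $\mathcal LV'\ge\mathcal LV-\langle\gamma,\pi\rangle$. Integrating along the diffusion and applying (12) proves (b).

*Step 3: changing the horizon.* Put $S=\tau V_\tau+xV_x-V$. Direct differentiation gives $\mathcal LS=\frac12\bar w\kappa$, and $S(0,\cdot)\le\Lambda$. Along the diffusion, $V_x$ is a martingale in [0, Λ], so $\mathbb E\int\bar w\kappa^2ds\le\Lambda^2$. Cauchy–Schwarz then gives $S\le C\sqrt T$.

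The derivative of $V(\tau,\tau z)/\tau$ in τ is $S(\tau,\tau z)/\tau^2$. Hence, for $n=N_1-s$ and every x,

$$V(n,x)\ge\frac n{N_1}V\Big(N_1,\frac{N_1}nx\Big)-\frac{Cs}{\sqrt T}.\tag{13}$$

*Step 4: part (c).* Let ξ be the centered total cost of $\lfloor sp_a\rfloor$ pulls of each arm a. By assumption,

$$\mathbb E\xi^2\le s\,v(p)\le s\,U(N_1,0)/N_1.$$

Superadditivity of g and (12) give $\Phi(\gamma;sp)\ge sF^\gamma(p)+\mathbb EV(n,-\xi)-C\omega$. Since $\mathbb E\xi=0$, Lemma 6 gives

$$\mathbb EV(N_1,-N_1\xi/n)\ge V(N_1,0)-\frac{C\sqrt{TL}}{U(N_1,0)}\,\mathbb E\xi^2\ge V(N_1,0)-\frac{CLs}{\sqrt T}.$$

Combine these bounds with (12), (13) and $V(N_1,0)\le N_1\max F^\gamma+\log K$. ∎

### D. Communication Cost

Each phase needs one round, so the algorithm uses at most $I+J+1=O(\log T)$ rounds. The server solves dynamic programs and receives empirical distributions. We make no claim about running time or privacy.

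## VII. Lower Bounds

In this section ρ = 1/2. Rewards are Bernoulli and independent of costs. Both theorems allow unlimited communication.

**Theorem 3.** *If d ≥ 4, every algorithm has regret at least $cK^{1/4}M^{3/4}\sqrt T/L$ on some instance.*

**Theorem 4.** *If d ≥ 1, every algorithm has regret at least $cK^{2/5}M^{3/5}\sqrt T/L$ on some instance.*

Extra resources can be left unused, so it suffices to take d = 4 and d = 1, respectively.

### A. Four Resources

Two equally good plans create noise in different pairs of resources. A client must start one of them before the better one is known. It cannot cheaply undo this choice, because a planar random walk returns to the origin too slowly.

*Proof of Theorem 3.* The base instance has the following arms.

- There are $k=\lfloor(K-5)/2\rfloor$ arms of type A. Their costs are independent Bernoulli(1/2) variables in resources 1 and 2, and exactly 1/2 in resources 3 and 4.
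- There are k arms of type B, with the two pairs of resources exchanged.
- For each resource j, a correcting arm costs 0 in resource j and 1/2 in the others.
- The remaining arms are idle.

Every mean reward is one quarter of the sum of the arm's mean costs. In instance $\nu_a$, one arm a of type A or B has its mean reward raised by η. For a small constant $c_1$, set

$$t=\lceil c_1T\sqrt{K/M}\rceil,\qquad\eta=\sqrt t/T.$$

Let $R_n$ be a simple random walk and $m_T=\mathbb E|R_T|\le\sqrt T$. For a fixed client, let $S_j$ be twice its centered consumption of resource j.

*Step 1: the benchmark.* Pull a for $T-\lceil L\sqrt T\rceil$ slots. Then pull each correcting arm j exactly $S_j^+$ times, and return to a. With high probability the corrections fit in the remaining time, and only $\tilde O(T^{1/4})$ slots are lost to stopping. Each correction loses 1/8 + η. Thus, in $\nu_a$,

$$\mathrm{OPT}\ge T/2+\eta T-m_T/8-\tilde O(T^{1/4}).$$

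*Step 2: an arbitrary client.* Let the client idle after stopping. Let $n_a$ count its pulls of a, and let $n_0$ count its slots of neither type. Its expected reward is at most $\eta\,\mathbb En_a$ plus a quarter of its expected total consumption. Its consumption of resource j is at most $\min\{T/2+1,(T+S_j)/2\}$, and $\mathbb ES_j=0$. So its expected reward is at most

$$T/2+1+\eta\,\mathbb En_a-\max\Big\{\tfrac18\mathbb En_0,\ \tfrac1{16}\sum_j\mathbb E|S_j|\Big\}.$$

If $\mathbb En_0\ge2\sqrt T$, the client's regret is Ω(√T), and (15) below holds. Otherwise, complete each of the $n_0$ slots with a virtual pull of type A. This changes each $\mathbb E|S_j|$ by at most $\sqrt{\mathbb En_0}=O(T^{1/4})$.

Every slot now advances exactly one of two planar walks, $x=(S_1,S_2)$ or $y=(S_3,S_4)$. Suppose a has type A; the other case is symmetric. With $n_B$ the number of type B slots, the client's regret is at least

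$$\eta\,\mathbb En_B+\tfrac1{16}\mathcal X-\tilde O(T^{1/4}),\qquad\mathcal X=\sum_j\mathbb E|S_j|-2m_T.$$

*Step 3: the cost of moving both walks.* Put $\phi_\tau(z)=\mathbb E|z+R_\tau|$, and consider $z=|x_i|+|y_j|$. In each slot exactly one of these two coordinates moves. If the moving coordinate is nonzero, $\phi_{T-s}(z_s)$ has zero drift. If it is zero, the drift is

$$\tfrac12\big(\phi_\tau(z+1)-\phi_\tau(z-1)\big)=\Pr(-z<R_\tau\le z)\ge c\min\{1,z/\sqrt T\},$$

where τ = T − s − 1. The process starts at $m_T$ and ends at $|x_i|+|y_j|$. Sum over the four pairs (i, j), and keep only the drift collected when $x_1$ moves from zero. This gives

$$\mathcal X\ge c\,\mathbb E\sum_{s<T}\mathbf 1\{\text{slot }s+1\text{ has type A},\ x_1=0\}\min\{1,\|y\|/\sqrt T\},\tag{14}$$

with x and y evaluated after slot s.

*Step 4: irreversibility.* Let $\mathcal E$ be the event that at least half of the first t slots have type B. Regard the steps of both walks as drawn in advance. By Lemma 9(a) and Kolmogorov's inequality, there is a constant θ > 0 such that, with probability at least $\Pr(\mathcal E)-1/16$, we have $\|y\|\ge2\theta\sqrt t$ and $|x_1|\le\sqrt T$ after slot t.

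Condition on such a history. By Lemma 9(b), (c) and independence, the following both hold with probability at least c/L:

- The next T steps of y stay at distance at least $\theta\sqrt t$ from the origin.
- At least √T of the next T/4 steps of x start with $x_1=0$.

On this event there are two cases. If the client makes at least T/4 further pulls of type A, the sum in (14) is at least $\theta\sqrt t$. Otherwise $\eta n_B\ge\eta T/2=\sqrt t/2$. The client's regret in $\nu_a$ is therefore at least

$$\frac{c\sqrt t}L\Big(\Pr\nolimits_a(\mathcal E)-\frac1{16}\Big)-\tilde O(T^{1/4}).\tag{15}$$

*Step 5: indistinguishability.* In the base instance, one of the two types fills at least half of the first t slots with probability at least 1/2, on average over the clients. Suppose it is B. Choose an arm a of type A whose expected number of pulls in those slots, over all clients, is at most Mt/k.

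By Lemma 10, the laws of the first t slots under the base instance and $\nu_a$ differ in total variation by at most $C\eta\sqrt{Mt/k}=O(c_1)$. For small $c_1$, the average of $\Pr_a(\mathcal E)$ is thus at least 1/4. Sum (15) over the clients and use $\sqrt t\ge cT^{3/8}$. ∎

### B. One Resource

Here a client can stay on a deterministic arm, or gamble briefly and spend the rest of the horizon correcting the result. Correction is slow, so the gamble pays only if it is made early.

*Proof of Theorem 4.* For a small constant $c_2$, put

$$\sigma=c_2(K/M)^{1/10},\quad h=\frac\sigma{\sqrt T},\quad\gamma=\frac1{L\sqrt T},\quad\eta=32\gamma\sigma^4,\quad t=\lceil96\sigma^2T\rceil\le T/2.$$

A non-idle arm has mean reward 1/4, plus half its mean cost, plus a premium.

| Arm | Cost | Premium |
|---|---|---|
| Stay | 1/2 | $\beta=\gamma h^2T+\eta$ |
| Gamble | Bernoulli(1/2) | γ |
| Down | (1 − h)/2 | 0 |
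| Up (K − 4 copies) | (1 + h)/2 | 0 |

Call this instance $\nu_0$. In $\nu_a$, copy a of Up has premium 4η.

For a fixed client, let $S_s$ and $D_s$ be the sums of 2·cost − 1 up to slot s, over its Gamble pulls and over its Up and Down pulls, respectively. Let n count its Up and Down pulls, and put $Z=S_T+D_T$. Then S is a martingale, $\mathbb ES_T^2$ is the expected number of gambles, and $|D_T|\le hn$.

*Step 1: an upper bound on reward.* The number q of non-idle pulls is at most $\min\{T,T+2-Z\}$. The expected reward before premiums is therefore at most $\mathbb E[q/2+Z/4]\le T/2+1-\mathbb E|Z|/4$. Define

$$R_0=T/2+\beta T,\qquad\Pi=\mathbb E\big[\gamma S_T^2-\gamma h^2Tn-|Z|/4\big].$$

The client's expected reward is at most $R_0+1+\Pi-\eta\,\mathbb En$ in $\nu_0$. It is at most $R_0+1+\Pi+3\eta\,\mathbb En$ in $\nu_a$.

*Step 2: the benchmarks.* Always staying gives $\mathrm{OPT}\ge R_0$ in $\nu_0$.

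In $\nu_a$, gamble until the first time τ with $|S_\tau|\ge h(T-\tau)$. Then pull Down if $S_\tau>0$, and pull a otherwise. This ends with |Z| ≤ 2 and loses O(1) slots to stopping. Optional stopping gives $\mathbb E\tau=\mathbb ES_\tau^2\le4\sigma^2T$. It follows that

$$\mathbb E\tau\ge h^2\,\mathbb E(T-\tau)^2\ge\sigma^2T-8\sigma^4T.$$

By symmetry, the expected premium is at least $\gamma\,\mathbb E\tau+2\eta(T-\mathbb E\tau)$. For small $c_2$, we conclude that $\mathrm{OPT}\ge R_0+\eta T/2-O(1)$ in $\nu_a$.

*Step 3: gambling is costly in $\nu_0$.* For u ≥ 0 and $|w|\le1/(16\gamma)$,

$$\gamma w^2\le\gamma u^2+(|w|-u)^+/8.\tag{16}$$

We apply this only with $|w|\le|S_T|+hT$. By Azuma's inequality, the event $|w|>1/(16\gamma)$ then contributes O(1) to the expectations.

Take $w=S_T$ and u = hn. Since $|Z|\ge(|S_T|-hn)^+$ and n ≤ T, the integrand of Π is at most $-(|S_T|-hn)^+/8$. Let $\mathcal E=\{|S_t|\le hT/4\}$. As η/h ≤ 1/8, the client's regret in $\nu_0$ is at least

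$$\frac\eta h\mathbb E|S_T|-O(1)\ge\frac\eta h\mathbb E|S_t|-O(1)\ge\frac{\eta T}4\Pr\nolimits_0(\mathcal E^c)-O(1).\tag{17}$$

*Step 4: waiting is costly in $\nu_a$.* Split n = n′ + n″ at slot t, and put $w=S_T+D_t\mathbf 1_{\mathcal E}$. The martingale property gives

$$\mathbb ES_T^2=\mathbb E\big[w^2-\mathbf 1_{\mathcal E}(2S_tD_t+D_t^2)\big]\le\mathbb E\big[w^2+\mathbf 1_{\mathcal E}\,h^2Tn'/2\big].$$

Substitute this into Π. Off $\mathcal E$, the new integrand is nonpositive, as in Step 3. On $\mathcal E$ we have $|Z|\ge(|w|-hn'')^+$ and n″ ≤ T − t. So (16) bounds the integrand by

$$-\gamma h^2\big[n''(T-n'')+Tn'/2\big]\le-\gamma h^2t\,n\le-3\eta n.$$

Hence $\Pi+3\eta\,\mathbb En\le3\eta T\Pr_a(\mathcal E^c)+O(1)$. The client's regret in $\nu_a$ is at least

$$\eta T\big(\tfrac12-3\Pr\nolimits_a(\mathcal E^c)\big)-O(1).\tag{18}$$

*Step 5: indistinguishability.* Choose the copy a with the fewest expected pulls in the first t slots under $\nu_0$. By Lemma 10, the laws of those slots under $\nu_0$ and $\nu_a$ differ in total variation by at most

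$$C\eta\sqrt{Mt/K}\le C\sigma^5\sqrt{M/K}\le1/20.$$

If the average of $\Pr_0(\mathcal E^c)$ over the clients is at least 1/20, sum (17). Otherwise the average of $\Pr_a(\mathcal E^c)$ is at most 1/10, and we sum (18). In both cases the total regret is at least $cM\eta T-O(M)$. Since $\eta T=32\sigma^4\sqrt T/L\to\infty$, the theorem follows. ∎

## VIII. Conclusion

Dividing a budget equally preserves its LP value but changes the rate at which clients can learn together. With four or more local resources, the minimax regret is $\tilde\Theta(K^{1/4}M^{3/4}\sqrt T)$, and logarithmically many communication rounds attain it. With one local resource, the exponent of M lies between 3/5 and 2/3, strictly between the pooled exponent 1/2 and the general exponent 3/4. The exact exponents for d ≤ 3 remain open, as does the regime M > √T.

## Appendix

The following known results are used above.

**Lemma 7** ([18, Proposition 1]). *If $\hat P_n$ is the empirical law of n independent samples from a law P on $[0,1]^d$, then $\mathbb E\,\mathsf W_1(\hat P_n*\mathcal N,P*\mathcal N)\le C/\sqrt n$.*

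**Lemma 8** (Evans–Krylov and Schauder theory; see [19]). *Let H(p, m) be smooth and convex, with $H_m$ bounded below by a positive constant. Suppose all derivatives of positive order of H and of the smooth function $\tilde g$ are bounded. Then $V_\tau=H(V_x,V_{xx})$, $V(0,\cdot)=\tilde g$, has a smooth solution whose derivatives of positive order are bounded on every finite time interval.*

We use no quantitative estimate from this theory.

**Lemma 9** (see [20]). *Let y be a random walk with steps uniform on $\{\pm1\}^2$.*

*(a) If y(0) = 0, then for every α > 0 there is θ > 0 such that $\Pr(\min_{t/2\le n\le t}\|y(n)\|<2\theta\sqrt t)\le\alpha$ for all large t.*

*(b) If R ≤ T is large and $\|y(0)\|\ge2R$, then $\|y(n)\|\ge R$ for all n ≤ T with probability at least c/log T.*

*(c) If $|y_1(0)|\le\sqrt T$, then $y_1$ visits zero at least √T times before step T/4 with probability at least c.*

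**Lemma 10** (divergence decomposition and Pinsker's inequality [21]). *Suppose two instances differ only in the Bernoulli reward of one arm. Suppose its two means lie in [1/4, 3/4] and differ by η. If that arm is pulled n times in expectation up to a fixed slot under the first instance, then the laws of the histories up to that slot differ in total variation by at most Cη√n.*
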